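# Least-Squares Consensus on Noisy Undirected Networks Is Asymptotically a Stochastic Approximation With Resistance-Minimizing Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies average-consensus of first-order agents that measure their neighbors' states in additive noise. Each agent sets its state to the linear least-squares estimate of the initial average given its whole record, which in the Gaussian case is its posterior mean. The initial states have a nonsingular covariance, the noises are white and uncorrelated across channels, and the topology and second moments are known. (A) On a fixed connected undirected graph, this full-memory protocol coincides with a first-order stochastic approximation, up to a difference that is negligible in mean square compared with its error. The recursion has gain proportional to $t^{-2/3}$ and a pull $1/(3t)$ toward the agent's initial state. Its weights are the unique minimizer of an effective resistance under a quadratic constraint. If $\mathcal R_*$ is the minimum, every agent's mean square error is asymptotic to $(\mathcal R_*^2/(3t))^{1/3}$. (B) The error formula and a first-order expansion of the error extend to time-varying digraphs, possibly unbalanced at every instant. Here the link precisions are bounded and have symmetric, connected time averages, with cumulative fluctuations $O(t^\lambda)$, $\lambda<2/3$. The equivalence with the recursion persists if the graphs are undirected or $\lambda<1/2$.**

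***Index Terms*—Average-consensus, Bayesian learning, distributed estimation, effective resistance, stochastic approximation.**

## I. Introduction

Agents that compute an average over noisy links must decide how far to trust each measurement. The usual answer is a stochastic approximation protocol, in which an agent moves toward its measurements with a decreasing gain [1], [2]. For fixed digraphs, Li and Zhang [3] showed that balancedness, a spanning tree and the Robbins–Monro step rule are necessary and sufficient for asymptotically unbiased mean square average-consensus. They also gave sufficient conditions for time-varying topologies. Huang [4] treated unbalanced flows, and Chen *et al.* [5] found how fast the connectivity intervals of balanced flows may grow. The limit of these protocols carries a static error. Reisizadeh *et al.* [6] studied a two-time-scale algorithm which, for quadratic costs, removes this error by a vanishing pull toward each agent's own data.

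In all these works the form of the protocol is postulated. A second approach derives it from estimation theory. Ren *et al.* [7] chose consensus gains by analogy with the Kalman filter. In the exact version of that idea, each agent's state is its best estimate given everything it has seen. Borkar and Varaiya [8] proved asymptotic agreement for such agents. For Gaussian signals and noise-free links, DeMarzo *et al.* [9] showed that they reach the centralized estimate, and Mossel *et al.* [10] bounded the number of steps. Deshpande *et al.* [11] studied agreement and efficiency when posterior samples are exchanged.

With communication noises, sharp asymptotics are known for models in which the agents share a public belief. Vives [12] found that precision grows like $t^{1/3}$ when a continuum of agents observes one public noisy signal of their average action. Cascades of Kalman filters are treated in [13]. In the network model of [3], however, a sender does not know what was received. Each agent must then estimate its neighbors' estimates of their neighbors' estimates, and so on, as in Townsend's problem [14]. To our knowledge, the asymptotic form of the resulting protocol has not been determined.

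In this paper we determine it for networks that are undirected on time average, with known topology and uncorrelated white noises. The results are as follows.

i) On fixed connected undirected graphs the two approaches meet. The least-squares protocol is asymptotically the protocol of [3], with balanced weights and Robbins–Monro gains, plus a pull of the type used in [6].

ii) The weights solve a global network design problem, although each agent minimizes only its own current error. This yields the leading term of the error, which is the same for all agents.

iii) The expansion of the error holds for time-varying digraphs whose link precisions approach a symmetric connected average fast enough (Assumption A2). Instantaneous balancedness is not needed.

The proof rests on an exact identity that pairs each link with its reverse. This leads to a sum-of-squares formula, whose equality case is the optimality condition of the design problem. Our preliminary upper estimate adapts a known argument, by which a small improvement in error forces near agreement and hence accuracy [15], [16].

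Section II formulates the problem. Section III gives the results for fixed topologies, and Section IV proves them in the time-varying setting. Section V contains examples, and Section VI lists open questions. Two technical lemmas are proved in the appendices.

For random variables (r.v.s) we write $\langle\xi,\zeta\rangle=E(\xi\zeta)$ and $\|\xi\|^2=E|\xi|^2$. The vector of ones is $\mathbf 1$, $J=\mathbf 1\mathbf 1^T/N$, and $L^+$ is the Moore–Penrose inverse of $L$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line. Sums over time start at 1.

## II. Problem Formulation

### A. Preliminaries on Graphs

There are $N\ge2$ agents. The topology at time $t\ge1$ is a deterministic digraph $\mathcal G(t)$ with nonnegative adjacency matrix $\mathcal A(t)=[a_{ij}(t)]$ and $a_{ii}(t)=0$. Agent $i$ measures agent $j$ at time $t$ if and only if $a_{ij}(t)>0$.

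The Laplacian of $\Gamma=[\gamma_{ij}]$ is $L_\Gamma=\mathrm{diag}(\Gamma\mathbf 1)-\Gamma$. Suppose $\Gamma$ is symmetric and nonnegative with a connected graph. Then $\mathrm{Kf}(\Gamma)=N\,\mathrm{tr}(L_\Gamma^+)$ is the sum of the effective resistances over all unordered pairs of nodes, the $\gamma_{ij}$ being conductances [17].

For such a matrix $P=[p_{ij}]$ with zero diagonal, let $\mathcal E$ be the set of ordered pairs $(i,j)$ with $p_{ij}>0$. Let $\mathcal W_P$ be the set of symmetric nonnegative matrices that vanish off $\mathcal E$ and have a connected graph. Put $|\Gamma|_P^2=\sum_{\mathcal E}\gamma_{ij}^2/p_{ij}$.

### B. Consensus Protocols

As in [3], the dynamics and the measurements are

$$x_i(t+1)=x_i(t)+u_i(t),\qquad t\ge0,\tag{1}$$

$$y_{ji}(t)=x_j(t)+w_{ji}(t)\quad\text{if }a_{ij}(t)>0,\qquad t\ge1.\tag{2}$$

The weight of a link is its precision, in the following sense.

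**A1)** The vector $X(0)=[x_1(0),\dots,x_N(0)]^T$ has zero mean and a positive definite covariance. The noises have zero mean and are uncorrelated with each other and with $X(0)$. Moreover, $E\,w_{ji}(t)^2=1/a_{ij}(t)$ and $\sup_{i,j,t}a_{ij}(t)<\infty$.

Let $s_i=x_i(0)/N$, so that $\theta=\sum_is_i$ is the initial average. Put $\tilde s_i=s_i-\langle s_i,\theta\rangle\theta/\|\theta\|^2$, and let $\Xi$ be the covariance matrix of $\tilde s$. Its kernel is spanned by $\mathbf 1$. Define

$$\mathcal R(\Gamma)=\mathrm{tr}(L_\Gamma^+\Xi),\qquad \mathcal R_*=\inf_{\Gamma\in\mathcal W_P,\ |\Gamma|_P=1}\mathcal R(\Gamma),\qquad \kappa=(\mathcal R_*^2/3)^{1/3}.\tag{3}$$

For uncorrelated initial states of variance $\sigma_0^2$, we have $\mathcal R(\Gamma)=\sigma_0^2\,\mathrm{Kf}(\Gamma)/N^3$. In general, completing the square gives

$$\mathcal R(\Gamma)=\max_\beta\Big\{2\sum_k\langle\beta_k,\tilde s_k\rangle-\frac12\sum_{\mathcal E}\gamma_{ij}\|\beta_i-\beta_j\|^2\Big\},\tag{4}$$

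where $\beta$ ranges over square integrable random vectors. The maximum is attained when $L_\Gamma\beta=\tilde s$.

*Definition 2.1:* Let $H_i(t)$ be the linear span of $x_i(0)$ and all measurements $y_{ji}(\tau)$, $\tau<t$, of agent $i$. The *least-squares protocol* chooses the controls so that

$$x_i(t)=\text{the orthogonal projection of }\theta\text{ onto }H_i(t),\qquad t\ge1.\tag{5}$$

*Remark 1:* This is a measurement-based distributed protocol in the sense of [3]. Its coefficients are computed from the topology and the second moments. If $X(0)$ and the noises are jointly Gaussian, $x_i(t)$ is the conditional expectation of $\theta$ given the record of agent $i$.

We shall show that (3) has a unique minimizer $\Gamma^*=[\gamma^*_{ij}]$. With $P$ the time average of $\mathcal A(t)$, we compare (5) with a second network, started at $z_i(1)=x_i(0)$ and driven by the same noises:

$$z_i(t+1)=z_i(t)+a(t)\sum_{j:\,a_{ij}(t)>0}\frac{\gamma^*_{ij}a_{ij}(t)}{p_{ij}}\big(z_j(t)+w_{ji}(t)-z_i(t)\big)+\frac{x_i(0)-z_i(t)}{3t},\tag{6}$$

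where $a(t)=N\sqrt{\kappa/3}\;t^{-2/3}$.

## III. Fixed Topology Case

*Theorem 3.1:* Let A1) hold, and let $\mathcal A(t)\equiv P$ be symmetric with a connected graph. Then (3) has a unique minimizer $\Gamma^*$, which is positive on $\mathcal E$. Under (5) and (6), for every $i$,

$$\lim_{t\to\infty}t^{1/3}E[x_i(t)-\theta]^2=\kappa,\tag{7}$$

$$\lim_{t\to\infty}t^{1/3}E[x_i(t)-z_i(t)]^2=0.\tag{8}$$

*Proof:* This is a special case of Theorems 4.1 and 4.2 below, with $\lambda=0$. □

*Remark 2:* By (7) and (8), the two networks make the same error to first order, as a function of the noises. An agent using (6) stores only $x_i(0)$ and its current state. The weights in (6) are symmetric, and $\sum a(t)=\infty$, $\sum a^2(t)<\infty$. Thus the balancedness and the step rule required in [3] appear here as consequences of individual optimality.

*Corollary 3.1:* Fix the covariance of $X(0)$ and regard $\kappa$ as a function of the symmetric connected matrix $P$.

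i) If $P'\ge P$ entrywise and $P'\ne P$, then $\kappa(P')<\kappa(P)$.

ii) Among all $P$ supported on a given connected graph with $\sum_{i,j}p_{ij}=B$, the infimum of $\kappa^3$ is $\mathcal R_1^2/(3B)$. Here $\mathcal R_1$ is the infimum of $\mathcal R(\Gamma)$ on that graph subject to $\sum_{i,j}\gamma_{ij}=1$.

*Proof:* By homogeneity, $\mathcal R_*=\min_\Gamma\mathcal R(\Gamma)|\Gamma|_P$. The minimizer $\Gamma^*$ for $P$ satisfies $|\Gamma^*|_{P'}\le1$. If $P'$ has no new link, this inequality is strict. Otherwise $\Gamma^*$ vanishes on a link of $P'$ and so is not optimal for $P'$. This proves i). Part ii) follows from $B|\Gamma|_P^2\ge(\sum\gamma_{ij})^2$, with equality when $P$ is proportional to $\Gamma$. □

*Remark 3:* For uncorrelated initial states of equal variance, ii) is the resistance minimization problem of Ghosh *et al.* [17]. Note also that (5) is optimal for each agent at each instant, but not for the group in the long run. The algorithm of [6] attains mean square error $O(t^{-1/2})$.

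## IV. Time-Varying Topology Case

We now allow the topology to vary, under the following assumption.

**A2)** There are a symmetric nonnegative matrix $P$ with a connected graph and a number $\lambda\in[0,2/3)$ such that $a_{ij}(t)\equiv0$ off $\mathcal E$ and

$$\Big|\sum_{\tau\le t}\big(a_{ij}(\tau)-p_{ij}\big)\Big|\le Ct^\lambda.\tag{9}$$

*Remark 4:* Periodic flows with a symmetric connected average satisfy A2) with $\lambda=0$. Almost every sample path of a bounded i.i.d. flow with such a mean satisfies it for any $\lambda\in(1/2,2/3)$. No single $\mathcal G(t)$ has to be connected or balanced.

Set $w_{ji}(\tau)=0$ when $a_{ij}(\tau)=0$. Put $f(\tau)=\tau^{-1/3}$ and

$$W_{ij}(t)=\sum_{\tau<t}f(\tau)a_{ij}(\tau)w_{ji}(\tau),\qquad \eta(t)=\sqrt{\kappa/3}\;t^{-1/3}\sum_{\mathcal E}\frac{\gamma^*_{ij}}{p_{ij}}W_{ij}(t).\tag{10}$$

*Theorem 4.1:* Let A1)–A2) hold. Then (3) has a unique minimizer $\Gamma^*$, which is positive on $\mathcal E$. Under the protocol (5), every agent satisfies (7) and

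$$\|x_i(t)-\theta-\eta(t)\|=o(t^{-1/6}).\tag{11}$$

We prepare the proof with five lemmas, all under A1)–A2). Write $r_i(t)=\theta-x_i(t)$, $e_i(t)=\|r_i(t)\|^2$, and

$$d(t)=\max_{i,j}\big(\|x_i(t)-x_j(t)\|^2+|e_i(t)-e_j(t)|\big),\qquad q_{ij}(t,\tau)=\langle r_i(t),x_j(\tau)-x_i(\tau)\rangle.$$

Since $r_i(t)\perp H_i(t)$, the process $x_i$ has orthogonal increments, and for $\tau\le t$,

$$\langle r_i(t),r_i(\tau)\rangle=\langle r_i(t),\theta\rangle=e_i(t),\qquad\|x_i(t)-x_i(\tau)\|^2=e_i(\tau)-e_i(t).\tag{12}$$

Let $Q$ be the projection onto the span of $s_1,\dots,s_N$. From $\langle r_i(t),s_k\rangle=\langle x_k(t)-x_i(t),s_k\rangle$ we get

$$\|Qr_i(t)\|\le C\sqrt{d(t)},\qquad e_i(t)\le C\sqrt{d(t)}.\tag{13}$$

The numbering of the agents is arbitrary, so it suffices to treat agent 1. Write $r=r_1$ and $e=e_1$, and expand

$$x_1(t)=\sum_k\mu_k(t)s_k+\sum_{\tau<t}\sum_{\mathcal E}g_{ij}(t,\tau)w_{ji}(\tau),\tag{14}$$

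with $g_{ij}(t,\tau)=0$ when $a_{ij}(\tau)=0$. By A1), $|\mu_k(t)-1|^2\le Ce(t)$ and $\sum_{\tau}\sum_{\mathcal E}g_{ij}(t,\tau)^2\le Ce(t)$.

For a deterministic array $\varphi$, let $\mathcal N_T(\varphi)=\sum_{\tau<T}\sum_{\mathcal E}\varphi_{ij}(\tau)a_{ij}(\tau)w_{ji}(\tau)$. Then, for $t\le T$,

$$\|\mathcal N_T(\varphi)\|^2=\sum_{\tau<T}\sum_{\mathcal E}a_{ij}(\tau)\varphi_{ij}(\tau)^2,\qquad-\langle r(t),\mathcal N_T(\varphi)\rangle=\sum_{\tau<t}\sum_{\mathcal E}g_{ij}(t,\tau)\varphi_{ij}(\tau).\tag{15}$$

Finally, let $\mathcal S_0$ be the span of the $\tilde s_k$. It consists of the elements of the range of $Q$ that are orthogonal to $\theta$.

*Lemma 4.1:* i) For every $k$,

$$1_{\{k=1\}}x_1(t)=\mu_k(t)s_k+\sum_{\tau<t}\Big[\sum_jg_{kj}(t,\tau)y_{jk}(\tau)-\sum_ig_{ik}(t,\tau)x_k(\tau)\Big].\tag{16}$$

ii) Fix $\xi_1,\dots,\xi_N\in\mathcal S_0$ and put $\varphi^\xi_{ij}(\tau)=\langle r_j(\tau),\xi_i-\xi_j\rangle$. Then

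$$-\langle r(t),\mathcal N_t(\varphi^\xi)\rangle=\sum_k\langle\tilde s_k,\xi_k\rangle+O\big(\sqrt{e(t)}\big).\tag{17}$$

iii) For $1\le v\le t$,

$$e(v)-e(t)=\sum_{v\le\tau<t}\sum_{\mathcal E}g_{ij}(t,\tau)\big[q_{ji}(\tau,v)+e_i(v)-e_j(v)\big].\tag{18}$$

*Proof:* The $s_k$ and the measurements are linearly independent. Indeed, in a linear relation, the coefficient of a latest measurement $y_{ji}(\tau)$ is seen to vanish by taking the inner product with $w_{ji}(\tau)$. Hence the sum $H_1(t)+\dots+H_N(t)$ is direct. Substituting $w_{ji}(\tau)=y_{ji}(\tau)-x_j(\tau)$ into (14) and comparing the components in $H_k(t)$ gives (16).

Take the inner product of (16) with an arbitrary $\xi_k$ and sum over $k$:

$$\langle x_1(t),\xi_1\rangle=\sum_k\mu_k(t)\langle s_k,\xi_k\rangle+\sum_{\tau<t}\sum_{\mathcal E}g_{ij}(t,\tau)\big[\langle y_{ji}(\tau),\xi_i\rangle-\langle x_j(\tau),\xi_j\rangle\big].$$

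If $\xi_k\in\mathcal S_0$, the left side is $-\langle r(t),\xi_1\rangle$ and the bracket is $-\varphi^\xi_{ij}(\tau)$. With (15), this gives (17).

If $\xi_k=r_k(v)$, the left side is $e(v)-e(t)$. The first sum on the right vanishes, and so does the bracket for $\tau<v$. For $\tau\ge v$ we have $w_{ji}(\tau)\perp r_i(v)$, so the bracket equals

$$\langle\theta-r_j(\tau),r_i(v)-r_j(v)\rangle=e_i(v)-e_j(v)+q_{ji}(\tau,v).$$

This proves (18). □

*Lemma 4.2:* For all $i$ and $t$,

$$ct^{-1/3}\le e_i(t)\le Ct^{-1/3},\qquad\sum_{\tau\le t}d(\tau)\le Ct^{1/3}.\tag{19}$$

*Proof:* See Appendix A. □

Introduce

$$\Phi(t)=\sum_{\tau\le t}f(\tau),\quad A(t)=\sum_{\tau\le t}f(\tau)e(\tau),\quad\psi(t)=t^{1/3}e(t),\quad\bar\psi(t)=\frac{A(t)}{3t^{1/3}}.$$

Then $\Phi(t)\sim\frac32t^{2/3}$, and $\psi$ and $\bar\psi$ lie between positive constants. The $W_{ij}$ have orthogonal increments and are orthogonal for different pairs $(i,j)$. By (9),

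$$\|W_{ij}(t)\|^2=3p_{ij}t^{1/3}(1+o(1)).\tag{20}$$

We approximate the error $x_1(t)-\theta$ by a combination of these r.v.s. Let

$$m_{ij}(t)=\frac{\langle x_1(t),W_{ij}(t)\rangle}{p_{ij}},\qquad\hat\eta(t)=\frac1{3t^{1/3}}\sum_{\mathcal E}m_{ij}(t)W_{ij}(t).$$

For arrays on $\mathcal E$ write $m\cdot m'=\sum_{\mathcal E}p_{ij}m_{ij}m'_{ij}$ and $|m|^2=m\cdot m$. Since $\theta\perp W_{ij}(t)$, (19) and (20) show that $m(t)$ is bounded and that

$$\rho(t):=3t^{1/3}\|r(t)+\hat\eta(t)\|^2=3\psi(t)-|m(t)|^2+o(1).\tag{21}$$

Put $K_{ij}(t)=\sum_{\tau\le t}f(\tau)q_{ij}(t,\tau)$. Let $Z(T)=\mathcal N_T(\varphi)$ for the *reversed* array $\varphi_{ij}(\tau)=m_{ji}(\tau)$.

*Lemma 4.3:* For $(i,j)\in\mathcal E$,

$$\Big|\sum_{\tau\le t}(a_{ij}(\tau)-p_{ij})f(\tau)\Big|\le Ct^{1/3},\qquad\Big\|\sum_{\tau\le t}(a_{ij}(\tau)-p_{ij})f(\tau)r_j(\tau)\Big\|\le Ct^{1/6},\tag{22}$$

$$\sum_{t\le T}\big(m_{ij}(t)-K_{ij}(t)\big)^2\le CT^{2/3}.\tag{23}$$

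Moreover,

$$-\langle r(t),Z(T)\rangle=A(t)-\Phi(t)e(t)+o(t^{1/3})\quad\text{uniformly in }T\ge t,\tag{24}$$

$$\|Z(T)\|^2=\sum_{t\le T}|m(t)|^2+o(T).\tag{25}$$

*Proof:* See Appendix B. □

*Lemma 4.4:* Let $Y(T)=\sum_{t\le T}f(t)r(t)-2\Phi(T)r(T)$. Then

$$\|Y(T)-Z(T)\|^2+\sum_{t\le T}\rho(t)=9T\big(\psi(T)-\bar\psi(T)\big)+o(T).\tag{26}$$

*Proof:* We omit the argument $T$. Let $U=\sum_{t\le T}f(t)\Phi(t)e(t)$, and note that $\sum_{t\le T}f(t)^2e(t)=O(\ln T)$. By (12), the terms of $\|Y\|^2$ that contain $\Phi$ cancel, so

$$\|Y\|^2=\sum_{t,t'\le T}f(t)f(t')e(\max\{t,t'\})=2U+o(T).$$

Exchanging the order of summation gives $\sum_{t\le T}f(t)A(t)=\Phi A-U+o(T)$. Hence, by (24),

$$\langle Y,Z\rangle=-(\Phi A-2U)+2\Phi(A-\Phi e)+o(T).$$

Together with (25), this yields

$$\|Y-Z\|^2=4\Phi^2e-2\Phi A-2U+\sum_{t\le T}|m(t)|^2+o(T).$$

Up to $o(T)$, we have $4\Phi^2e=9T\psi$, $2\Phi A=9T\bar\psi$ and $2U=3\sum_{t\le T}\psi(t)$. Now (26) follows from (21). □

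*Lemma 4.5:* Suppose $T_n\to\infty$ and, for every $\epsilon>0$, $\psi\to\psi_0$ uniformly on $[\epsilon T_n,T_n]$. Then (3) has a unique minimizer, which is positive on $\mathcal E$. Moreover, $\psi_0=\kappa$ and $\|r(T_n)+\eta(T_n)\|=o(T_n^{-1/6})$.

*Proof:* The hypothesis gives $\bar\psi(T_n)\to\psi_0$, so $\sum_{t\le T_n}\rho(t)=o(T_n)$ by (26). We can therefore choose $T=T(n)\le T_n$ with $T/T_n\to1$ and $\rho(T)\to0$. The hypothesis also holds for $T$, and (26) gives $\|Y(T)-Z(T)\|=o(T^{1/2})$.

Define

$$\beta_k(T)=-\frac1{3T^{1/3}}\sum_{\tau\le T}f(\tau)Qr_k(\tau).$$

These r.v.s lie in a fixed finite-dimensional space. They are bounded in norm by (13), (19) and the Cauchy inequality. It suffices to argue along subsequences on which $m(T)\to m$ and $\beta(T)\to\beta$. By (21), $|m|^2=3\psi_0$.

*Step 1: $m(t)$ is nearly constant.* Let $\epsilon T\le t\le T$. By (12) and (20),

$$3T^{1/3}\langle r(t),r(T)\rangle=3\psi(T),\qquad3T^{1/3}\langle\hat\eta(t),\hat\eta(T)\rangle=m(t)\cdot m+o(1).$$

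The two left sides differ by at most $C_\epsilon(\sqrt{\rho(t)}+\sqrt{\rho(T)})$. Also $|m(t)|^2\le3\psi_0+o(1)$ by (21). Therefore $|m(t)-m|^2\le C_\epsilon\sqrt{\rho(t)}+o(1)$. Sum over $t$, use the boundedness of $m(t)$ for $t<\epsilon T$, and let $\epsilon\to0$. We get

$$\sum_{t\le T}|m(t)-m|^2=o(T),\qquad\text{and hence}\qquad\sum_{t\le T}f(t)|m(t)-m|=o(T^{2/3}).\tag{27}$$

*Step 2: $m$ is symmetric.* For $t\le T$ we have $\langle r(t),W_{ij}(T)\rangle=-p_{ij}m_{ij}(t)$. Thus (22) and (27) give

$$\langle Y(T),W_{ij}(T)\rangle=p_{ij}\Phi(T)m_{ij}+o(T^{2/3}),\qquad\langle Z(T),W_{ij}(T)\rangle=p_{ij}\Phi(T)m_{ji}+o(T^{2/3}).$$

The left sides differ by at most $\|Y(T)-Z(T)\|\,\|W_{ij}(T)\|=o(T^{2/3})$. Hence $m_{ij}=m_{ji}$. Let $\Gamma$ be the symmetric matrix with entries $\gamma_{ij}=p_{ij}m_{ij}$ on $\mathcal E$ and zero elsewhere. Then $|\Gamma|_P^2=3\psi_0$.

*Step 3: $\beta$ solves the network equation.* Fix $\xi_k\in\mathcal S_0$. By (13), (15) and (19), $\|\mathcal N_T(\varphi^\xi)\|\le CT^{1/6}$. Since $\rho(T)\to0$, we may replace $-r(T)$ by $\hat\eta(T)$ in (17). Using (22), we obtain

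$$\begin{aligned}\sum_k\langle\tilde s_k,\xi_k\rangle&=\lim\sum_{\mathcal E}\frac{m_{ij}(T)}{3T^{1/3}}\sum_{\tau<T}a_{ij}(\tau)f(\tau)\langle r_j(\tau),\xi_i-\xi_j\rangle\\&=\sum_{\mathcal E}\gamma_{ij}\langle\beta_j,\xi_j-\xi_i\rangle=\sum_k\langle(L_\Gamma\beta)_k,\xi_k\rangle.\end{aligned}$$

By (19), $\sum_{\tau\le T}f(\tau)d(\tau)=O(\ln T)$. With (12), this gives $\langle\beta_k,\theta\rangle=-\lim\bar\psi(T)=-\psi_0$ for every $k$. Thus $(L_\Gamma\beta)_k\in\mathcal S_0$. Also $\langle\beta_k,s_k\rangle=0$, because $r_k(\tau)\perp s_k$. From these facts and the definition of $\tilde s_k$,

$$L_\Gamma\beta=\tilde s,\qquad\sum_k\langle\beta_k,\tilde s_k\rangle=\psi_0.\tag{28}$$

*Step 4: $\Gamma$ is optimal.* By definition, $q_{ij}(t,\tau)+q_{ji}(t,\tau)=\langle r_i(t)-r_j(t),r_i(\tau)-r_j(\tau)\rangle$. Hence, by (23) and (27),

$$\Big\|\sum_{t\le T}f(t)\big(r_i(t)-r_j(t)\big)\Big\|^2\le2\sum_{t\le T}f(t)\big(K_{ij}(t)+K_{ji}(t)\big)=6T^{2/3}m_{ij}+o(T^{2/3}).$$

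Since $Q$ does not increase norms, division by $9T^{2/3}$ gives

$$\|\beta_i-\beta_j\|^2\le\tfrac23m_{ij},\qquad(i,j)\in\mathcal E.\tag{29}$$

By (28), the differences $\beta_k-\beta_l$ span $\mathcal S_0$, which has dimension $N-1$. So the $\beta_k$ are distinct, and (29) shows that $\Gamma$ is positive on $\mathcal E$. By (4), (28) and (29),

$$\psi_0=\mathcal R(\Gamma)=\frac12\sum_{\mathcal E}\gamma_{ij}\|\beta_i-\beta_j\|^2\le\frac13|m|^2=\psi_0.$$

Thus equality holds in (29) on every link. Take any $\Gamma'\in\mathcal W_P$ with $|\Gamma'|_P=|\Gamma|_P$ and insert this $\beta$ into (4):

$$\mathcal R(\Gamma')\ge2\psi_0-\frac13\sum_{\mathcal E}\frac{\gamma'_{ij}\gamma_{ij}}{p_{ij}}=\psi_0+\frac16|\Gamma'-\Gamma|_P^2.$$

Hence $\Gamma^*=\Gamma/\sqrt{3\psi_0}$ is the unique minimizer in (3), and $\mathcal R_*=\sqrt3\,\psi_0^{3/2}$. That is, $\psi_0=\kappa$ and $m_{ij}=\sqrt{3\kappa}\,\gamma^*_{ij}/p_{ij}$.

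Since $\rho(T)\to0$, it follows that $\|r(T)+\eta(T)\|=o(T^{-1/6})$. Finally, $T/T_n\to1$, so by (12), (20) and the hypothesis on $\psi$, both $r$ and $\eta$ change by $o(T^{-1/6})$ in norm between $T$ and $T_n$. □

*Proof of Theorem 4.1:* The left side of (26) is nonnegative. Hence, from the definition of $\bar\psi$,

$$\bar\psi(T)-\bar\psi(T-1)=\frac{\psi(T)-\bar\psi(T)}{3T}+O(T^{-2})\ge-\frac{o(1)}T.\tag{30}$$

Let $\psi_+$ and $\psi_-$ be the upper and lower limits of $\bar\psi$. If $t_n\to\infty$ and $\bar\psi(t_n)\to\psi_+$, then (30) shows that $\bar\psi\to\psi_+$ uniformly on $[t_n,Mt_n]$ for each fixed $M$. The same then holds for some sequence $M_n\to\infty$, and we take $T_n=\lfloor M_nt_n/2\rfloor$. If $\bar\psi(t_n)\to\psi_-$, then $\bar\psi\to\psi_-$ uniformly on $[\epsilon t_n,t_n]$, and we take $T_n=\lfloor t_n/2\rfloor$. In either case $\bar\psi$ tends to a constant $\psi_0$ uniformly on $[\epsilon T_n,2T_n]$, for every $\epsilon>0$.

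Let $t\in[\epsilon T_n,T_n]$, $0<h<1$ and $t_\pm=\lfloor(1\pm h)t\rfloor$. Since $e$ is nonincreasing,

$$\frac{A(t_+)-A(t)}{\Phi(t_+)-\Phi(t)}\le e(t)\le\frac{A(t)-A(t_-)}{\Phi(t)-\Phi(t_-)}.$$

After multiplication by $t^{1/3}$, the two bounds tend uniformly to $2\psi_0/(1+(1\pm h)^{1/3})$. Letting $h\to0$ verifies the hypothesis of Lemma 4.5. Therefore $\psi_+=\psi_-=\kappa$.

Now $\bar\psi\to\kappa$, so the preceding paragraph applies to every sequence $T_n\to\infty$. This gives (7), and Lemma 4.5 gives (11). □

*Theorem 4.2:* Let A1)–A2) hold. Suppose in addition that $\lambda<1/2$ or that every $\mathcal A(t)$ is symmetric. Then the protocols (5) and (6) satisfy (8).

*Proof:* By (11), it suffices to show that $\|z_i(t)-\theta-\eta(t)\|=o(t^{-1/6})$. Let $L(t)$ be the Laplacian of the weights $\gamma^*_{ij}a_{ij}(t)/p_{ij}$, and let $L=L_{\Gamma^*}$. Put

$$\nu_i(t)=\sum_{j:(i,j)\in\mathcal E}\frac{\gamma^*_{ij}a_{ij}(t)}{p_{ij}}w_{ji}(t),\qquad b(t)=\frac1{3t},\qquad\zeta(t)=z(t)-\theta\mathbf 1,\qquad\phi=X(0)-\theta\mathbf 1.$$

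Then $\mathbf 1^T\phi=0$. Omitting the argument $t$ where possible, (6) reads

$$\zeta(t+1)=\big((1-b)I-aL(t)\big)\zeta+a\nu+b\phi.$$

Let $S(t)=\sum_{\tau<t}(L(\tau)-L)$, so that $S\mathbf 1=0$ and $S=O(t^\lambda)$. For large $t$, the matrix $I+aS$ is invertible and fixes $\mathbf 1$. Put $\tilde\zeta=(I+aS)\zeta$, $a_+=a(t+1)$ and $S_+=S(t+1)$. Direct multiplication gives

$$\tilde\zeta(t+1)=\big((1-b)I-aL\big)\tilde\zeta+F\zeta+(I+a_+S_+)(a\nu+b\phi),\tag{31}$$

where

$$F=-ab\,(L(t)-L)+(1-b)(a_+-a)S_+-aa_+S_+L(t)+a^2LS.$$

Here $F\mathbf 1=0$ and $F=O(t^{\lambda-4/3})=o(a)$.

Let $\delta=(I-J)\tilde\zeta$, so that $F\zeta=F(I+aS)^{-1}\delta$. The vector $\nu(t)$ is uncorrelated with $\zeta(t)$ and $\phi$, and $b^2/a=O(a^2)$. Hence, for large $t$,

$$\|\delta(t+1)\|^2\le\big((1-ca)\|\delta\|+Cb\big)^2+Ca^2\le(1-ca)\|\delta\|^2+Ca^2.$$

Since $a-a_+=o(a^2)$, induction gives $\|\delta(t)\|^2\le Ca(t)$. So each $\zeta_i(t)$ is within $O(t^{-1/3})$ in norm of both $\mathbf 1^T\zeta/N$ and $\mathbf 1^T\tilde\zeta/N$.

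If every $\mathcal A(t)$ is symmetric, then $\chi=\mathbf 1^T\zeta/N$ obeys

$$\chi(t+1)=(1-b)\chi+a\,\mathbf 1^T\nu/N.$$

Since $\prod_{\tau<v<t}(1-b(v))=(\tau/t)^{1/3}(1+O(1/\tau))$, we obtain $\|\chi(t)-\eta(t)\|=O(t^{-1/3})$.

If $\lambda<1/2$, use $\chi=\mathbf 1^T\tilde\zeta/N$ instead. By (31), it obeys the same recursion with two extra terms. One has norm $O(t^{\lambda-5/3})$. The other is $aa_+\mathbf 1^TS_+\nu/N$, which has norm $O(t^{\lambda-4/3})$ and is uncorrelated over time. Their total contribution to $\chi(t)$ has norm at most

$$Ct^{-1/3}\Big[\sum_{\tau<t}\tau^{\lambda-4/3}+\Big(\sum_{\tau<t}\tau^{2\lambda-2}\Big)^{1/2}\Big]=o(t^{-1/6}).\qquad\square$$

*Corollary 4.1:* Let A1)–A2) hold, and let $X(0)$ and the noises be jointly Gaussian. Then, under (5), for every $i$,

$$\limsup_{t\to\infty}\frac{t^{1/6}|x_i(t)-\theta|}{\sqrt{2\kappa\ln\ln t}}=1\quad a.s.$$

*Proof:* By (12), $\{r_i(t)\}$ has the law of $\{B(e_i(t))\}$ for a standard Brownian motion $B$. The law of the iterated logarithm at zero and (7) give the upper bound. For $0<h<1$, choose $t_n$ with $e_i(t_n)\sim h^n$. Apply the second Borel–Cantelli lemma to the independent increments $r_i(t_n)-r_i(t_{n+1})$, and the upper bound to $r_i(t_{n+1})$. This gives the lower bound $\sqrt{1-h}-\sqrt h$. Let $h\to0$. □

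## V. Examples

In these examples the initial states are uncorrelated with variance $\sigma_0^2$, and every active link has noise variance $\sigma^2$.

*Example 1:* Take a fixed connected edge-transitive graph with $M$ edges, and let $\mathrm{Kf}$ be its total resistance for unit conductances. By uniqueness, $\Gamma^*$ is constant on the edges. Hence $\kappa^3=2M\sigma^2\sigma_0^4\,\mathrm{Kf}^2/(3N^6)$, which gives the following values.

| Graph | $\kappa^3/(\sigma^2\sigma_0^4)$ | Order of $\kappa$ in $N$ |
|---|---|---|
| Complete | $(N-1)^3/(3N^5)$ | $N^{-2/3}$ |
| Star | $2(N-1)^5/(3N^6)$ | $N^{-1/3}$ |
| Cycle | $(N^2-1)^2/(216N^3)$ | $N^{1/3}$ |

To first order, the center of a star is no more accurate than a leaf.

*Example 2:* Take a fixed tree in which edge $l$ separates $n_l$ nodes from the others. Then $\mathrm{Kf}(\Gamma)=\sum_ln_l(N-n_l)/\gamma_l$. The optimal weights are proportional to $[n_l(N-n_l)]^{1/3}$, and

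$$\kappa=\frac{(2\sigma^2\sigma_0^4/3)^{1/3}}{N^2}\sum_l\big[n_l(N-n_l)\big]^{2/3}.$$

*Example 3:* Let three agents use the links $1\to2$, $2\to3$, $3\to2$, $2\to1$ in turn, one at each instant. Every $\mathcal G(t)$ is unbalanced. Still, A2) holds with $\lambda=0$ and $p_{ij}=1/(4\sigma^2)$ on the path. Theorems 4.1 and 4.2 apply, with $\kappa^3=256\,\sigma^2\sigma_0^4/2187$.

## VI. Conclusion

We have determined the first-order behavior of the least-squares consensus protocol under uncorrelated white noises, on networks that are undirected on average in the sense of A2). All agents share one leading error term, whose link weights minimize an effective resistance. For undirected or periodic flows in this class, a first-order stochastic approximation reproduces that term.

The symmetry of $P$ is essential to the proof of (25). We do not know whether $t^{1/3}e_i(t)$ converges on every strongly connected digraph. Noises that are correlated across channels, which [3] allows, and conditional expectations under non-Gaussian priors also remain to be treated.

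## Appendix A
## Proof of Lemma 4.2

Put $V(t)=\sum_ie_i(t)$. If $a_{ij}(\tau)>0$, then $x_i(\tau)+h(y_{ji}(\tau)-x_i(\tau))\in H_i(\tau+1)$ for every real $h$. Optimizing over $h$ and using $\|x_j(\tau)-x_i(\tau)\|\le2\|\theta\|$ gives

$$e_i(\tau)-e_i(\tau+1)\ge\frac{q_{ij}(\tau,\tau)^2}{\|x_j(\tau)-x_i(\tau)\|^2+1/a_{ij}(\tau)}\ge c\,a_{ij}(\tau)q_{ij}(\tau,\tau)^2.\tag{A.1}$$

By polarization,

$$2q_{ij}(\tau,\tau)=e_i(\tau)-e_j(\tau)+\|x_i(\tau)-x_j(\tau)\|^2.\tag{A.2}$$

Call $I=[v,v+\ell)$ with $\ell=\lceil v^{2/3}\rceil$ a *window*, and put $\Delta=V(v)-V(v+\ell)$. For large $v$ and $(i,j)\in\mathcal E$, (9) gives $\sum_{\tau\in I}a_{ij}(\tau)\ge c\ell$. By (A.1), some $\tau\in I$ has $|q_{ij}(\tau,\tau)|\le C\sqrt{\Delta/\ell}$. By (12) and (A.2), every $t\in I$ then satisfies

$$e_i(t)-e_j(t)+\tfrac13\|x_i(t)-x_j(t)\|^2\le2q_{ij}(\tau,\tau)+4\Delta.$$

The same argument applies to $(j,i)$. As the graph of $P$ is connected,

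$$d(t)\le C\big(\Delta+\sqrt{\Delta/\ell}\big),\qquad t\in I.\tag{A.3}$$

Cover $[T,2T)$ by consecutive windows starting at $T$. By (13), (A.3) and the Cauchy inequality, for large $T$,

$$cTV(2T)^2\le\sum_{T\le t<2T}d(t)\le C\big(T^{2/3}V(T)+\sqrt{TV(T)}\big).\tag{A.4}$$

Thus $\omega(T)=T^{1/3}V(T)$ satisfies $\omega(2T)^2\le C(\omega(T)+\sqrt{\omega(T)})$, and so it is bounded along the powers of 2. Since $V$ is nonincreasing, $V(t)\le Ct^{-1/3}$. Summing (A.4) over dyadic intervals gives $\sum_{\tau\le t}d(\tau)\le Ct^{1/3}$.

Finally, take $\xi=\tilde s$ in (17). The right side tends to $\mathrm{tr}\,\Xi>0$. By (13) and (15), the left side is at most $Ct^{1/6}\sqrt{e(t)}$. Hence $e(t)\ge ct^{-1/3}$, and likewise for every other agent. □

## Appendix B
## Proof of Lemma 4.3

*Step 1: Proof of (22).* Put $\alpha(v)=\sum_{\tau\le v}(a_{ij}(\tau)-p_{ij})f(\tau)$. Summation by parts and (9) give $|\alpha(v)|\le Cv^{1/3}$. Moreover,

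$$\sum_{\tau\le t}(a_{ij}(\tau)-p_{ij})f(\tau)\big(x_j(t)-x_j(\tau)\big)=\sum_{v<t}\alpha(v)\big(x_j(v+1)-x_j(v)\big).\tag{B.1}$$

The squared norm of the right side is $\sum_{v<t}\alpha(v)^2(e_j(v)-e_j(v+1))$. By (19), applied on dyadic intervals, this is at most $Ct^{1/3}$. Adding $\alpha(t)r_j(t)$ to (B.1) gives (22).

*Step 2: Proof of (23).* For $\tau<t$ with $a_{ij}(\tau)>0$, the relation $r_i(t)\perp y_{ji}(\tau)-x_i(\tau)$ gives $\langle x_i(t),w_{ji}(\tau)\rangle=q_{ij}(t,\tau)$. Hence

$$\langle x_i(t),W_{ij}(t)\rangle=\sum_{\tau<t}a_{ij}(\tau)f(\tau)q_{ij}(t,\tau).$$

The left side differs from $p_{ij}m_{ij}(t)$ by at most $Ct^{1/6}\sqrt{d(t)}$. On the right side, $|q_{ij}(t,t)|\le d(t)$ by (A.2), and

$$q_{ij}(t,\tau)=q_{ij}(t,t)-\langle r_i(t)-r_j(t),x_j(t)-x_j(\tau)\rangle.$$

By Step 1, the right side therefore differs from $p_{ij}K_{ij}(t)$ by at most $C(t^{1/3}d(t)+t^{1/6}\sqrt{d(t)})$. Since $d(t)\le CV(t)\le Ct^{-1/3}$, we get $(m_{ij}(t)-K_{ij}(t))^2\le Ct^{1/3}d(t)$. Now (19) gives (23).

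*Step 3: The coefficients in (14) are nearly balanced.* Fix a large $t$. For $1\le v\le t$ put

$$D_k(v)=\sum_{v\le\tau<t}\Big[\sum_jg_{kj}(t,\tau)-\sum_ig_{ik}(t,\tau)\Big].$$

We claim that

$$\max_{k,v}|D_k(v)|\le Ct^{17/60}.\tag{B.2}$$

By (16) and summation by parts,

$$\begin{aligned}&D_k(1)x_k(1)+\sum_{v=2}^tD_k(v)\big(x_k(v)-x_k(v-1)\big)\\&\qquad=1_{\{k=1\}}x_1(t)-\mu_k(t)s_k-\sum_{\tau<t}\sum_jg_{kj}(t,\tau)\big(w_{jk}(\tau)+x_j(\tau)-x_k(\tau)\big).\end{aligned}$$

The last double sum has norm at most $\sqrt{e(t)}+C(e(t)\sum_{\tau<t}d(\tau))^{1/2}\le C$. The terms on the left are orthogonal, so

$$\sum_{v=2}^tD_k(v)^2\big(e_k(v-1)-e_k(v)\big)\le C.\tag{B.3}$$

By (13) and (19), $d(v)\ge cv^{-2/3}$. So (A.3) shows that a window starting at a large $v$ has $\Delta\ge cv^{-2/3}$.

Let $n=\lceil t^{9/10}\rceil$ and take any block of $4n$ consecutive integers in $[1,t]$. By (19), there are $v$ in its second quarter and $v'$ in its last quarter with $d(v)+d(v')\le Ct^{1/3}/n$. At least $cnt^{-2/3}$ disjoint windows fit between them, so $V(v)-V(v')\ge cnt^{-4/3}$. Consequently, for large $t$,

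$$e_k(v)-e_k(v')\ge\frac{V(v)-V(v')}N-d(v)-d(v')\ge ct^{-13/30}.$$

By (B.3), $|D_k|\le Ct^{13/60}$ at some point of the block. Over the block, $D_k$ varies by at most $C\sqrt{ne(t)}\le Ct^{17/60}$. This proves (B.2).

*Step 4: Proof of (24).* Multiply (18) by $f(v)$ and sum over $v\le t$. Since $\sum_kD_k(v)=0$,

$$A(t)-\Phi(t)e(t)=\sum_{\tau<t}\sum_{\mathcal E}g_{ij}(t,\tau)K_{ji}(\tau)+\sum_{v\le t}f(v)\sum_k\big(e_k(v)-e_1(v)\big)D_k(v).$$

By (19) and (B.2), the last term is $O(t^{17/60}\ln t)=o(t^{1/3})$. By (23), replacing $K_{ji}$ by $m_{ji}$ changes the first term by at most $C\sqrt{e(t)}\,t^{1/3}=O(t^{1/6})$. By (15), the resulting sum is $-\langle r(t),Z(T)\rangle$ for every $T\ge t$.

*Step 5: Proof of (25).* For $\tau\le\tau'\le T$ we have $p_{ij}m_{ij}(\tau)=\langle x_1(\tau),W_{ij}(T)\rangle$. Hence

$$|m(\tau')-m(\tau)|^2\le CT^{1/3}\big(e(\tau)-e(\tau')\big).$$

Split $[1,T)$ into blocks of length $n=\lceil T^{5/6}\rceil$, the last possibly shorter. Let $\bar m(\tau)$ be the value of $m$ at the start of the block containing $\tau$. Treating the first block separately gives

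$$\sum_{\tau<T}|m(\tau)-\bar m(\tau)|^2\le Cn+CT^{1/3}n\,e(n)=o(T).$$

By (9), $\sum_{\tau<T}(a_{ij}(\tau)-p_{ij})\bar m_{ji}(\tau)^2=O(T^{1+\lambda}/n)=o(T)$. Since $m$ is bounded, (15) now gives

$$\|Z(T)\|^2=\sum_{\tau\le T}\sum_{\mathcal E}p_{ij}m_{ji}(\tau)^2+o(T).$$

This is (25), because $p_{ij}=p_{ji}$. □

## References

[1] M. Huang and J. H. Manton, "Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior," *SIAM J. Control Optim.*, vol. 48, no. 1, pp. 134–161, 2009.

[2] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Link failures and channel noise," arXiv:0711.3915, 2007.

[3] T. Li and J.-F. Zhang, "Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises," *IEEE Trans. Autom. Control*, vol. 55, no. 9, pp. 2043–2057, 2010.

[4] M. Huang, "Stochastic approximation for consensus: A new approach via ergodic backward products," *IEEE Trans. Autom. Control*, vol. 57, no. 12, pp. 2994–3008, 2012.

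[5] G. Chen, L. Y. Wang, C. Chen, and G. Yin, "Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises," arXiv:1510.07021, 2015.

[6] H. Reisizadeh, B. Touri, and S. Mohajer, "Distributed optimization over time-varying graphs with imperfect sharing of information," arXiv:2106.08469, 2021.

[7] W. Ren, R. W. Beard, and D. B. Kingston, "Multi-agent Kalman consensus with relative uncertainty," in *Proc. Amer. Control Conf.*, 2005, pp. 1865–1870.

[8] V. Borkar and P. Varaiya, "Asymptotic agreement in distributed estimation," *IEEE Trans. Autom. Control*, vol. 27, no. 3, pp. 650–655, 1982.

[9] P. DeMarzo, D. Vayanos, and J. Zwiebel, "Persuasion bias, social influence, and unidimensional opinions," *Quart. J. Econ.*, vol. 118, pp. 909–968, 2003.

[10] E. Mossel, N. Olsman, and O. Tamuz, "Efficient Bayesian learning in social networks with Gaussian estimators," arXiv:1002.0747.

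[11] Y. Deshpande, E. Mossel, and Y. Sohn, "Agreement and statistical efficiency in Bayesian perception models," arXiv:2205.11561, 2022.

[12] X. Vives, "How fast do rational agents learn?" *Rev. Econ. Stud.*, vol. 60, no. 2, pp. 329–347, 1993.

[13] V. Krishnamurthy and C. Rojas, "Slow convergence of interacting Kalman filters in word-of-mouth social learning," arXiv:2410.08447, 2024.

[14] R. M. Townsend, "Forecasting the forecasts of others," *J. Polit. Econ.*, vol. 91, no. 4, pp. 546–588, 1983.

[15] S. Aaronson, "The complexity of agreement," in *Proc. 37th ACM Symp. Theory of Computing*, 2005, pp. 634–643.

[16] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," arXiv:2507.09683, 2025.

[17] A. Ghosh, S. Boyd, and A. Saberi, "Minimizing effective resistance of a graph," *SIAM Rev.*, vol. 50, no. 1, pp. 37–66, 2008.
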